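# The Price of Mutual Remoteness in Two Sample Comparison of Network Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** To protect their permutation $F$-test against hubs in high dimensions, Feng, Qiu and Miao (2021) proposed replacing the distance between two networks by their mutual remoteness. This study asks what the replacement does to power. For random networks with independent edges and equal density, the limiting null distribution and local power function are derived, with no restriction on the relative growth of sample size and network size. Against these alternatives the uncorrected test is unaffected by hubs, and the correction always loses. Its relative efficiency is $0.950$ at edge density $q=1/2$ and is asymptotic to an explicit multiple of $\sqrt q$ as $q\to0$. The theory covers every polynomial score of mutual ranks. An increasing score of the two ranks avoids this collapse if and only if it is additive, and the plain rank sum has efficiency at least $0.963$ at every density.

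**Key Words:** Network Data; Hubness; Mutual Proximity; Permutation Test; Asymptotic Relative Efficiency.

**Short Title:** Efficiency of Mutual Remoteness

## 1 Introduction

Samples of networks are often compared through their pairwise distances. Feng, Qiu and Miao (2021) insert a network distance into the permutation $F$-statistic of Anderson (2001). Large networks are high-dimensional, so a few observations, called hubs, tend to be close to many others (Newman, Rinott and Tversky, 1983; Radovanović, Nanopoulos and Ivanović, 2010). Feng et al. expect this to harm their test. They suggest replacing each distance by the *mutual remoteness* (MR), which is one minus the mutual proximity of Schnitzer et al. (2012), and support the suggestion by simulation. We ask how many networks the corrected test needs in order to match the uncorrected one.

Existing theory does not answer this question. Local power in high dimensions is known for quadratic statistics (Bai and Saranadasa, 1996; Chen and Qin, 2010) and for smooth functions of distances (Gao and Shao, 2023; Yan and Zhang, 2023). MR, however, is discontinuous and depends on the whole sample. Tests that count comparisons of distances go back to Bartoszyński, Pearl and Lawrence (1997) and Liu and Modarres (2011). The closest work on hubs is that of Zhu and Chen (2023), who penalize large degrees in a graph-based test and prove consistency against fixed alternatives. We know of no earlier local power function for a test based on mutual proximity.

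We obtain this function for a whole class of rank-based distances, in dense and sparse networks alike. We take the spectral weight of Feng et al. to be $\kappa=0$, one of the settings they examine, so that the underlying distance is the Hamming distance. Section 2 describes the tests, Section 3 gives their theoretical properties, and Section 4 works out two examples. Section 5 discusses limitations. The technical proofs are in the Supplementary Text.

## 2 Method

### 2.1 Parameterization and Rank-Based Distances

An unweighted network on $v$ labeled nodes is a vector $W_i\in\{0,1\}^p$, where $p=\binom v2$. For a pooled sample of size $n$, let $D_{ij}=\sum_e|W_{ie}-W_{je}|$ and

$$R_{ij}=\frac1n\#\{z:D_{iz}\le D_{ij}\},\qquad MR_{ij}=\frac1n\#\{z:D_{iz}\le D_{ij}\text{ or }D_{jz}\le D_{ij}\}.$$

A *score* is a polynomial $\varphi(x,y,u)$ that is symmetric in $x$ and $y$. It replaces the squared distance by

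$$\mathcal D_{ij}=\varphi(R_{ij},R_{ji},MR_{ij}).$$

The MR test of Feng et al. has $\varphi=u^2$, and the *rank sum* is $\varphi=x+y$. A score is *increasing* if it is nonconstant and nondecreasing in each argument on $[0,1]^3$. The *uncorrected test* uses $\mathcal D_{ij}=D_{ij}^2$.

### 2.2 Two Independent Sample Test

Groups $A$ and $B$ each contain $n/2$ networks, with labels $\epsilon_i=1$ and $\epsilon_i=-1$ respectively. For a balanced sign vector $\sigma$, put

$$T(\sigma)=-\frac1n\sum_{i\ne j}\sigma_i\sigma_j\mathcal D_{ij}.$$

The $F$-statistic equals $(n-2)T/(n^{-1}\sum_{i\ne j}\mathcal D_{ij}-T)$, which increases with $T$ when $\mathcal D\ge0$. We therefore study the level-$\alpha$ permutation test that rejects for large $T(\epsilon)$. Adding $u_i+u_j$ to $\mathcal D_{ij}$ adds $2n^{-1}\sum_iu_i$ to every $T(\sigma)$, so additive terms do not affect the test.

## 3 Theoretical Properties of the Tests

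### 3.1 Assumptions

All the $W_{ie}$ are independent, with success probabilities $q^A_e$ or $q^B_e$ according to the group. Write $\Delta=q^A-q^B$ and $d_e=|q^A_e-q|+|q^B_e-q|$, where $q$ is the common density. Vector norms are Euclidean. Limits are taken along a sequence with $n\to\infty$ that satisfies the following conditions for a constant $C_0$.

1. **Equal density:** $\sum_eq^A_e=\sum_eq^B_e=pq$, where $q\le1/2$ and $q\to q_0\in[0,1/2]$.
2. **Many edges:** $s^2:=pq(1-q)\to\infty$, and $q^A_e,q^B_e\le\min(C_0q,3/4)$.
3. **Local alternative:** $\|d\|^2\le C_0s/n$, and $\beta_n:=n\|\Delta\|^2/(2s)\to\beta$.

Define

$$a_i=\frac1s\sum_e(W_{ie}-q),\qquad g_{ij}=-\frac2s\sum_e(W_{ie}-q)(W_{je}-q).$$

Since $|x-y|=x+y-2xy$ on $\{0,1\}^2$,

$$D_{ij}=2s^2+s\{(1-2q)(a_i+a_j)+g_{ij}\}.\tag{1}$$

The additive term creates the hubs: a network with few edges is close to all the others. The structural difference between the groups enters through $g_{ij}$.

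### 3.2 Asymptotic Distribution and Power

Let $\rho=1-2q_0$ and $\tau=\sqrt{1-\rho^2}$. For independent standard normal $Z_1,Z_2,Z_{12}$, put $X=\rho Z_2+\tau Z_{12}$ and $Y=\rho Z_1+\tau Z_{12}$. Let $U(x,y)=P(N\le x\text{ or }N'\le y)$, where $(N,N')$ is a standard normal pair with correlation $\rho^2$. Define

$$\Psi(x,y)=\varphi(\Phi(x),\Phi(y),U(x,y)),\qquad \bar\Psi(Z_1,Z_2)=E[\Psi(X,Y)\mid Z_1,Z_2].$$

Writing $\Psi$ for $\Psi(X,Y)$, set

$$\mu=E\Psi,\qquad \nu^2=E(\Psi-\bar\Psi)^2,\qquad b=\frac{d}{du}E\Psi(X+u,Y+u)\Big|_{u=0}.$$

Differentiating the normal density of $X+Y$, or that of $Z_{12}$, gives

$$(1+\tau^2)\,b=E[(X+Y)\Psi],\qquad \tau b=E[Z_{12}\Psi].\tag{2}$$

Conditioning on $X-Y$ in the first identity shows that $b>0$ for an increasing score.

Let $\lambda_l$ be the eigenvalues of the doubly centered version of $-\bar\Psi$, as a kernel on $L^2(N(0,1))$. For independent standard normal $N_0,N_1,\dots$, put

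$$\xi=\sum_{l\ge1}\lambda_l(N_l^2-1)+\sqrt2\,\nu N_0.$$

Unless $\xi=0$, its law is continuous and its support is an interval. Denote the upper $\alpha$-quantiles of $\xi$ and $N(0,1)$ by $c_\alpha$ and $z_\alpha$.

**Theorem 1 (Rank-based tests).** *Under Assumptions 1–3, for every score,*

$$T(\epsilon)\xrightarrow{d}\mu+\xi+b\beta,$$

*and the permutation distribution of $T$ converges weakly, in probability, to the law of $\mu+\xi$. If $\xi\ne0$, the power converges to $P(\xi+b\beta>c_\alpha)$.*

For the MR test on sparse networks ($q_0=0$) the limit is explicit. With $U_i=\Phi(Z_i)$,

$$\Psi=\max(U_1,U_2)^2=1-\int_0^12x\,1\{U_1\le x\}1\{U_2\le x\}\,dx.$$

Hence the $\lambda_l$ are the covariance eigenvalues of $\sqrt{2x}\,\mathbb B(x)$, where $\mathbb B$ is a Brownian bridge, and

$$\xi\overset d=2\int_0^1x\,\mathbb B(x)^2dx-\frac16,\qquad b=4\int\Phi^2(\Phi')^2=\frac{\pi+2\arcsin(1/3)}{2\pi^{3/2}}\approx0.343.\tag{3}$$

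Thus the null fluctuations are those of a weighted Cramér–von Mises test on the numbers of edges.

The next result is the benchmark. It is the analogue of the power formula of Chen and Qin (2010). Put $\tau_n=2\sqrt{q(1-q)}$.

**Theorem 2 (Uncorrected test).** *Suppose in addition that $pq^2\to\infty$ and $\|d\|\le C_0\|\Delta\|$. Then the uncorrected test has power*

$$\Phi\Big(\frac{\beta_n}{\sqrt2\,\tau_n}-z_\alpha\Big)+o(1).$$

The two theorems are proved in Sections S1–S6.

### 3.3 Asymptotic Relative Efficiency

Fix an increasing score with $\xi\neq0$ and a target power $\gamma\in(\alpha,1)$. Consider alternatives satisfying Assumptions 1 and 2, with $pq^2\to\infty$, $\|d\|\le C_0\|\Delta\|$ and $0<\|\Delta\|^2=o(q\sqrt p)$. By Theorems 1 and 2, the uncorrected and the rank-based test reach limiting power $\gamma$ at the sample sizes

$$n_F\sim\frac{2s}{\|\Delta\|^2}\sqrt2\,\tau_n(z_\alpha-z_\gamma),\qquad n_\varphi\sim\frac{2s}{\|\Delta\|^2}\,\frac{c_\alpha-c_\gamma}{b}.\tag{4}$$

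For $q_0>0$, the Pitman efficiency is therefore

$$e_\varphi(q_0)=\lim\frac{n_F}{n_\varphi}=\sqrt2\,\tau b\,\frac{z_\alpha-z_\gamma}{c_\alpha-c_\gamma}.$$

**Theorem 3 (Efficiency).** *Let $\varphi$ be increasing.*

*(a) For all $q_0\in(0,1/2]$, we have $\xi\ne0$ and $e_\varphi(q_0)<1$. For the MR test, $e_\varphi(1/2)\approx0.950$.*

*(b) Suppose that $\varphi(x,y,\max(x,y))$ is not of the form $f(x)+f(y)$ on $[0,1]^2$. This includes the MR test. Then, as $q_0\to0$,*

$$e_\varphi(q_0)\sim C_\varphi\sqrt{q_0},\qquad C_\varphi=2\sqrt2\,b\,\frac{z_\alpha-z_\gamma}{c_\alpha-c_\gamma}\bigg|_{q_0=0}\in(0,\infty).$$

*Moreover, $n_F/n_\varphi\sim C_\varphi\sqrt q$ along sequences as above with $q\to0$.*

*(c) If $\varphi=f(x)+f(y)$, then $\inf_{q_0}e_\varphi(q_0)>0$. For the rank sum,*

$$e_\varphi(q_0)^2=\frac{\tau^2}{\pi/6+\arcsin(\tau^2/2)-\arcsin(\rho^2/2)}\ \ge\ 4\sqrt3-6,$$

*so $e_\varphi(q_0)>0.963$.*

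In particular, an increasing score of $R_{ij}$ and $R_{ji}$ alone has efficiency bounded away from zero if and only if it is additive.

*Proof.* (a) By (2) and the Cauchy–Schwarz inequality, $0<\tau b=E[Z_{12}(\Psi-\bar\Psi)]<\nu$. The last inequality is strict because $\Psi$ is bounded. In particular $\xi\ne0$.

Rejecting when $\xi+\theta>c_\alpha$ is a randomized level-$\alpha$ test of $\theta=0$ based on the observation $\sqrt2\nu N_0+\theta$. It has power $\gamma$ at $\theta=c_\alpha-c_\gamma$. The Neyman–Pearson lemma gives $c_\alpha-c_\gamma\ge\sqrt2\nu(z_\alpha-z_\gamma)$. Thus $e_\varphi\le\tau b/\nu<1$, and $e_\varphi=\tau b/\nu$ when all $\lambda_l$ vanish.

For the MR test at $q_0=1/2$, the $\lambda_l$ vanish and $\Psi=(1-\Phi(-Z_{12})^2)^2$. Then $\nu^2=128/315-(8/15)^2=64/525$. The normal orthant formula gives

$$b=4\int(\Phi-\Phi^3)(\Phi')^2=\frac2{\sqrt\pi}\Big(\frac38-\frac{3\arcsin(1/3)}{4\pi}\Big)\approx0.3316.$$

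(b) As $q_0\to0$, $\Psi$ converges boundedly as a function of $(Z_1,Z_2,Z_{12})$. Hence $b$ converges by (2), $\nu\to0$, and $\bar\Psi$ converges in $L^2$. The series in $\xi$ has the law of a double Wiener integral, which is $L^2$-continuous in its kernel. So $\xi$ converges in law to its version at $q_0=0$. That version is nonzero because the limiting kernel is not additive, so the quantiles converge. Now use $\tau\sim2\sqrt{q_0}$. The second assertion follows directly from (4).

(c) Here $\bar\Psi$ is additive, so $e_\varphi=\tau b/\nu$. With $h=(f\circ\Phi)'$ we have $b=2Eh(X)$. The Gaussian Poincaré inequality in $Z_{12}$ gives $\nu^2\le4\tau^2Eh(X)^2$. Since $X$ is standard normal, this bounds $e_\varphi$ below independently of $q_0$.

For the rank sum, $b=\pi^{-1/2}$. A standard normal pair with correlation $r$ satisfies $\operatorname{cov}(\Phi(N),\Phi(N'))=\arcsin(r/2)/(2\pi)$. Therefore $\nu^2=\operatorname{var}\Psi-\operatorname{var}\bar\Psi=H(\tau^2)/\pi$, where

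$$H(x)=\frac\pi6+\arcsin\frac x2-\arcsin\frac{1-x}2.$$

We have $H(0)=0$. The derivative $H'(x)=(4-x^2)^{-1/2}+(4-(1-x)^2)^{-1/2}$ is convex on $[0,1]$, so it is at most its endpoint value $1/2+1/\sqrt3=(4\sqrt3-6)^{-1}$. ∎

## 4 Examples

### 4.1 Erdős–Rényi versus Bipartite Networks

Scenario 1.a of Feng et al. compares Erdős–Rényi networks with bipartite networks of the same density. Take a fixed bipartition into halves, and let the mean degree $m=(v-1)q$ satisfy $m\to\infty$ and $m=o(v^{1/3})$. Then $\|d\|^2=\|\Delta\|^2\sim m^2/2$, so

$$\beta_n\sim\frac{n\,m^{3/2}}{\sqrt{8v}},\qquad \frac{\beta_n}{\sqrt2\,\tau_n}\sim\frac{nm}8.$$

Whenever $n\to\infty$ and $n=o(\sqrt v/m^{3/2})$, **the uncorrected test has power tending to one, while the MR test has power tending to $\alpha$.** At $n\asymp\sqrt v/m^{3/2}$, Theorem 1 and (3) give the exact limiting power of the MR test.

### 4.2 Loss of Consistency

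The correction can also fail for networks of fixed size. Take four nested graphs with $0,2,3,5$ edges, and let $P_A=(5,0,7,2)/14$ and $P_B=(2,7,0,5)/14$. The pooled law is uniform, so the mutual remoteness between observations of the four types converges to

$$\frac14\begin{pmatrix}1&3&4&4\\3&1&2&4\\4&2&1&3\\4&4&3&1\end{pmatrix}.$$

Let $w_x=n^{-1}\sum_{i\text{ of type }x}\sigma_i$. Then $T(\sigma)/n=-\sum_{x,y}w_xw_y\mathcal D_{xy}+O(1/n)$. For a random relabeling, $w\to0$ in probability. For $\sigma=\epsilon$, $w\to(3,-7,7,-3)/28$.

For the MR test this gives $T(\epsilon)/n\to-24/(16\cdot28^2)<0$, so its power tends to zero. For the uncorrected test it gives $T(\epsilon)/n\to2(8/28)^2>0$, so its power tends to one.

## 5 Conclusion and Discussion

In this model the hub effect is additive, and the balanced $F$-test cancels additive effects. Mutual remoteness turns the sum $a_i+a_j$ into an interaction, which for sparse networks is a function of $\max(a_i,a_j)$. The interaction no longer cancels, and it exceeds the original noise by a factor of order $q^{-1/2}$. If a rank-based procedure is wanted, $\mathcal D_{ij}=R_{ij}+R_{ji}$ has a uniform efficiency guarantee, in the spirit of Hodges and Lehmann (1956).

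The efficiency results concern balanced groups, independent unweighted edges and equal densities. They do not say that MR loses against every alternative; its sensitivity to edge counts may help when the densities differ. The product form of the distance of Feng et al., with a fixed spectral weight $\kappa>0$, is not covered.

## Supplementary Text

Constants $c,C>0$ depend only on $C_0$ and the score. A network is *admissible* if its edges are independent with probability vector $q^B+\theta\Delta$ for some $\theta\in[0,1]$. We use the standard fact that a sum of independent signed Bernoulli variables with variance $V$ has point probabilities $O(V^{-1/2})$.

### S1 The Gaussian Limit

**Lemma 1.** *For a fixed number of independent admissible networks, and any sequence of choices of their parameters $\theta$, the array $(a_i,g_{ij})_{i<j}$ converges in law to $(Z_i,\tau Z_{ij})_{i<j}$, where the $Z$'s are independent standard normal.*

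*Proof.* Put $x_{ie}=EW_{ie}-q$, so that $\sum_ex_{ie}=0$ and $|x_{ie}|\le d_e$. The means and covariances of the variables $W_{ie}-q$ and $(W_{ie}-q)(W_{je}-q)$ are polynomials in the $x_{ie}$. Their coefficients are bounded and do not depend on $e$. Upon summing over $e$, the linear terms vanish and the higher terms are $O(\|d\|^2)$.

Hence the array has means $O(\|d\|^2/s)=o(1)$. Its covariance matrix is within $O(\|d\|^2/s^2)$ of the diagonal matrix with entries $1$ and $\tau_n^2$. The summands are $O(1/s)$, so Lindeberg's theorem applies. ∎

By (1), $(D_{iz}-D_{ij})/s$ has limit $N(0,2)$ for distinct $i,j,z$. The indicators $1\{D_{iz}\le D_{ij}\}$ therefore converge jointly with the array. In particular, **the expectation of any function of finitely many such indicators has a limit that does not depend on the group labels.**

### S2 A Smoothing Lemma

Let $t\ge1$ bound the degree of $\varphi$. Each of $1,R_{ij},R_{ji},MR_{ij}$ is an average over a reference index $z$. Expanding the monomials gives

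$$\mathcal D_{ij}=n^{-t}\sum_{z_1,\dots,z_t}k(W_i,W_j;W_{z_1},\dots,W_{z_t}),\qquad k=\Theta(L).\tag{5}$$

Here $L\in\mathbb Z^{2t}$ has coordinates $D_{iz_l}-D_{ij}$ and $D_{jz_l}-D_{ij}$, and $\Theta(L)$ depends only on which coordinates are nonpositive. We may take $k$ symmetric in its first two arguments. In the limit of Lemma 1, the conditional mean of $k$ given $(Z_i,Z_j,Z_{ij})$ is $\Psi$.

Write $L=\sum_eV(\omega_e)$, where the *column* $\omega_e\in\{0,1\}^{t+2}$ records edge $e$ in the $t+2$ networks. The bounded function $V$ is the same for every $e$. Let $\partial_r$ denote the forward difference in coordinate $r$.

**Lemma 2.** *Let the $t+2$ networks be independent and admissible. Let $L'$ be $L$ with at most four edges omitted, and put $K(u)=E\,\Theta(L'+u)$ for $u\in\mathbb Z^{2t}$. Uniformly in these choices,*

$$\sup_u|\partial_r\partial_{r'}K(u)|\le Cs^{-2},\qquad s\sum_r\partial_rK(0)\to-b.$$

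*Proof.* We extract Bernoulli parts as in McDonald (1979). In each network, at least $p/(2C_0)$ edges have probability at least $q/2$. So we can assign to the networks disjoint sets of at least $cp$ such edges, none of them omitted.

On an edge assigned to network $l$, the zero column and the column with a single one in position $l$ both have probability at least $cq$. With probability $2cq$, we may thus generate this column by a fair coin between the two. Outside an event of probability $Ce^{-cs^2}$, each network receives at least $M=\lfloor cs^2\rfloor$ coins.

Condition on everything except the outcomes of the first $M$ coins of each network. The coordinates of $L'$ are then constants plus

$$J_{z_l}-J_j\qquad\text{and}\qquad J_{z_l}-J_i,$$

where the $J$'s are independent $\mathrm{Bin}(M,1/2)$ variables.

The function $\partial_r\Theta$ vanishes unless coordinate $r$ is zero. If $r\ne r'$, then $\partial_r\partial_{r'}\Theta$ vanishes unless both coordinates are zero. Each of the two contains a binomial absent from the other, so this event has probability $O(s^{-2})$.

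For the pure second difference, let $r$ and $r'$ be the two coordinates containing a given $J_z$, with unit vectors $\mathbf e_r,\mathbf e_{r'}$. Translation by $\mathbf e_r+\mathbf e_{r'}$ adds one to $J_z$, which changes its law by $O(1/s)$ in total variation. For each value of $J_z$, the conditional mean of $|\partial_r\Theta|$ is $O(1/s)$. Hence

$$\partial_r\partial_rK(u)+\partial_{r'}\partial_rK(u+\mathbf e_r)=\partial_rK(u+\mathbf e_r+\mathbf e_{r'})-\partial_rK(u)=O(s^{-2}).$$

This proves the first claim.

For the second we interpolate, as in Röllin and Ross (2015). For fixed $\eta>0$ and $m=\lfloor\eta s\rfloor$, the first claim gives

$$K(m\mathbf 1)-K(0)=m\sum_r\partial_rK(0)+O(\eta^2).$$

By Lemma 1, the left side tends to $E\Psi(X-\eta,Y-\eta)-E\Psi(X,Y)$ along any sequence of choices. Divide by $\eta$ and let $\eta\to0$. ∎

### S3 Dependence on the Labels

For a set $S$ of argument positions, let $k_S$ be the conditional mean of $k$ given the networks in $S$. If $j\notin S$, let $\delta_jk_S$ be its value when $W_j$ is drawn from group $A$, minus its value when $W_j$ is drawn from group $B$. All other labels are arbitrary.

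**Lemma 3.** *Let $j\notin S$. Then:*

*(a) $E(\delta_jk_S)^2\to0$.*

*(b) $E(\delta_jk_S)^2=o(1/n)$ if $|S|=1$.*

*(c) $\delta_i\delta_jEk=-2b\|\Delta\|^2/s+o(1/n)$.*

*Proof.* (a) Expand the square into four terms $\pm E[kk']$, where $k'$ shares the networks in $S$ and uses independent ones elsewhere. The four expectations have the same limit by Section S1.

(b) Condition on the network in $S$ being $x$. Let $\nabla_{je}$ denote the difference between setting $W_{je}=1$ and $W_{je}=0$. Giving $W_j$ the parameter $\theta$ and differentiating,

$$\delta_jk_S(x)=\int_0^1\sum_e\Delta_e\Gamma_e\,d\theta,\qquad \Gamma_e=E[\nabla_{je}k\mid x].$$

Each coordinate of $L$ is a difference of two distances, and two networks occur in only one of these distances. At least one of the two is not the network in $S$. Given all the other networks, the coordinate is then a constant plus a signed Bernoulli sum of variance at least $cs^2$. This remains true when two edges $e,f$ are omitted. So the conditional version of $K$ has first differences $O(1/s)$, and $|\Gamma_e|\le C/s$.

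Let $P_e$ be the conditional law of $\omega_e$. Then $\Gamma_e$ and $\Gamma_f$ are integrals of the *same* function, bounded by $C/s$, against $P_e\otimes P_f$ and $P_f\otimes P_e$. If $x_e=x_f$, these laws differ by at most $C(d_e+d_f)$ in total variation. In that case

$$|\Gamma_e-\Gamma_f|\le C(d_e+d_f)/s.$$

In each of the classes $\{e:x_e=0\}$ and $\{e:x_e=1\}$, compare every edge with one that minimizes $d_e$ in its class. Since $|\Delta_e|\le d_e$ and $\sum_e\Delta_e=0$,

$$|\delta_jk_S(x)|\le C\big(\|d\|^2+|\langle\Delta,x\rangle|\big)/s.$$

The variable $\langle\Delta,x\rangle$ has mean $O(\|d\|^2)$ and variance at most $\|d\|^2$. Therefore

$$E(\delta_jk_S)^2\le C\,\frac{\|d\|^4+\|d\|^2}{s^2}=O\Big(\frac1{n^2}+\frac1{ns}\Big).\tag{6}$$

(c) Interpolating the laws of both $W_i$ and $W_j$ gives

$$\delta_i\delta_jEk=\int_0^1\!\!\int_0^1\sum_{e,f}\Delta_e\Delta_f\,E[\nabla_{ie}\nabla_{jf}k]\,d\theta\,d\theta'.$$

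For $e=f$, omit this edge. Lemma 2 gives $K(V)=K(0)+\sum_rV_r\partial_rK(0)+O(s^{-2})$. Since $\nabla_{ie}\nabla_{je}V=2\cdot\mathbf 1$, the diagonal terms sum to $-(2b+o(1))\|\Delta\|^2/s$.

For $e\ne f$, put $\Gamma_{ef}=E[\nabla_{ie}\nabla_{jf}k]$, and put $\Gamma_{ee}=0$. Lemma 2 gives $|\Gamma_{ef}|\le Cs^{-2}$. Let $e_0,f_0$ be the two edges with the smallest values of $d$. Because $\sum_e\Delta_e=0$, the sum $\sum\Delta_e\Delta_f\Gamma_{ef}$ is unchanged if $\Gamma_{ef}$ is replaced by

$$\Gamma_{ef}-\Gamma_{e_0f}-\Gamma_{ef_0}+\Gamma_{e_0f_0}.$$

When the four edges are distinct, omit them all, and let $P_e$ now denote the unconditional column law. The displayed quantity is the integral of a second difference of $K$ against

$$(P_e\otimes P_{e_0}-P_{e_0}\otimes P_e)\otimes(P_f\otimes P_{f_0}-P_{f_0}\otimes P_f).$$

It is therefore $O(d_ed_f/s^2)$. The remaining pairs $(e,f)$ have $\sum d_ed_f\le C\|d\|^2$, by the choice of $e_0,f_0$. So the off-diagonal sum is bounded as in (6), and is $o(1/n)$. ∎

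### S4 A Joint Central Limit Theorem

The following lemma adapts the martingale argument of Hall (1984). A kernel is *degenerate* if its mean over any one argument is zero.

**Lemma 4.** *Let $f_i(W_i)$ be uniformly bounded centered vectors whose covariance matrices tend to $I$. Let $\chi_{ij}=\chi_{ji}$ be degenerate kernels of $(W_i,W_j)$ with bounded fourth moments, $E\chi_{ij}^2\to\nu^2$, and $L^2$ operator norms at most $\eta_n\to0$. Suppose these functions depend on the indices only through the labels. Then, for sign vectors $\sigma$,*

$$\Big(n^{-1/2}\sum_i\sigma_if_i,\ \ n^{-1}\sum_{i\ne j}\sigma_i\sigma_j\chi_{ij}\Big)\xrightarrow{d}N\big(0,\operatorname{diag}(I,2\nu^2)\big).$$

*If $\langle\sigma,\sigma'\rangle=o(n)$, the vectors for $\sigma$ and $\sigma'$ converge jointly to independent copies.*

*Proof.* A linear combination of the two vectors is a sum of martingale differences

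$$\zeta_j=n^{-1/2}u_j(W_j)+n^{-1}\sum_{i<j}c_{ij}\chi_{ij},$$

with bounded $u_j$ and $c_{ij}$. Conditioning on $W_j$ gives $\sum_jE\zeta_j^4=O(1/n)$.

Let $E_j$ integrate over $W_j$. The random part of $\sum_jE_j\zeta_j^2$ consists of three sums.

- The terms $E_j[u_j\chi_{ij}]$ are independent for different $i$, and contribute variance $O(\eta_n^2)$.
- The terms $E_j\chi_{ij}^2$ are independent for different $i$, and contribute variance $O(1/n)$.
- The terms $E_j[\chi_{ij}\chi_{i'j}]$ with $i\ne i'$ are degenerate and have $L^2$ norm $O(\eta_n)$. They contribute variance $O(\eta_n^2)$.

Thus the total conditional variance differs from its mean by $o_P(1)$. By orthogonality and $\langle\sigma,\sigma'\rangle=o(n)$, that mean converges to the asserted variance. The martingale central limit theorem applies. ∎

### S5 Proof of Theorem 1

Fix a sequence of balanced sign vectors $\sigma$ and insert (5) into $T(\sigma)$.

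**Repeated indices.** Tuples with at most $t$ distinct indices contribute $O(1/n)$. Each pattern with $t+1$ distinct indices contributes $-n^{-t-1}\sum\sigma_i\sigma_jk'$ for a bounded function $k'$ of comparison indicators. This has variance $O(1/n)$. Its mean tends to zero, since the limit of $Ek'$ is free of labels and $\sum_{i\ne j}\sigma_i\sigma_j=-n$.

We may thus restrict to distinct indices. Apply the Hoeffding decomposition

$$k=\sum_S\Pi_Sk_S,\qquad \Pi_S=\prod_{l\in S}(1-E_l).$$

**The mean.** Write $Ek=\mu+r$, where $r=o(1)$ is a function of the labels. The constant contributes $\mu+o(1)$. In the sum of $r$ we may allow all repeated indices again, at a cost of $o(1)$. We have

$$\sum_{i\in A}\sigma_i=-\sum_{i\in B}\sigma_i=\tfrac12\langle\sigma,\epsilon\rangle.\tag{7}$$

So $\sum_{i,j}\sigma_i\sigma_jr=\frac14\langle\sigma,\epsilon\rangle^2\delta_i\delta_jEk$. By Lemma 3(c), $r$ contributes $b\beta\langle\sigma,\epsilon\rangle^2/n^2+o(1)$.

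**Negligible components.** Components on different index sets are orthogonal. Hence the component of type $S$ has variance $O(n^{2-|S|})$, which tends to zero if $|S|\ge3$.

If $S$ is nonempty and $j\notin S$, sum over $j$ first. By (7), this gives $\frac12\langle\sigma,\epsilon\rangle\Pi_S\delta_jk_S+O(1)$. The variance bound improves to

$$Cn^{2-|S|}\Big(\max_{\text{labels}}E(\delta_jk_S)^2+n^{-2}\Big),$$

which tends to zero by Lemma 3(a,b). The case $i\notin S$ is symmetric. Only $S=\{i,j\}$ remains.

**The remaining component.** Put $\Psi_{ij}=\Psi(\rho a_j+g_{ij},\rho a_i+g_{ij})$. By Section S1, each of $Ek_{\{i,j\}}^2$, $E[k\Psi_{ij}]$ and $E\Psi_{ij}^2$ tends to $E\Psi^2$. Thus $k_{\{i,j\}}-\Psi_{ij}\to0$ in $L^2$, and orthogonality yields

$$T(\sigma)=\mu+b\beta\,\frac{\langle\sigma,\epsilon\rangle^2}{n^2}-\frac1n\sum_{i\ne j}\sigma_i\sigma_j\Pi_{\{i,j\}}\Psi_{ij}+o_P(1).\tag{8}$$

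Split $\Psi_{ij}=\bar\Psi(a_i,a_j)+\chi_{ij}$. For all labels, Lemma 1 gives

$$E\chi_{12}^2\to\nu^2,\qquad E[\chi_{12}\chi_{23}\chi_{34}\chi_{41}]\to0.$$

The second limit holds because the four limiting factors are independent and centered given the $Z_i$. With alternating labels, this expectation is the sum of the fourth powers of the singular values of $\chi$. So the operator norm of $\chi$ tends to zero. Double centering then changes $\chi$ by $o(1)$ in $L^2$, and the centered kernel satisfies Lemma 4.

The eigenfunctions $f_l$ with $\lambda_l\ne0$ are bounded and continuous, because $\bar\Psi$ is. They are centered and orthonormal under $N(0,1)$. The first $M$ eigenvalues contribute to (8) the quantity

$$\sum_{l\le M}\lambda_l\Big[\Big(n^{-1/2}\sum_i\sigma_i\{f_l(a_i)-Ef_l(a_i)\}\Big)^2-1\Big]+o_P(1).$$

The rest of $\bar\Psi$ contributes limiting variance at most $2\sum_{l>M}\lambda_l^2$. Apply Lemma 4 and let $M\to\infty$. The random term in (8) converges to $\xi$, with independent limits for asymptotically orthogonal sign vectors.

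Taking $\sigma=\epsilon$ proves the first assertion. For independent uniform balanced $\sigma,\sigma'$, the inner products between any two of $\sigma,\sigma',\epsilon$ are $o_P(n)$. Conditioning on $\sigma,\sigma'$ shows that $(T(\sigma),T(\sigma'))$ converges to two independent copies of $\mu+\xi$. By Hoeffding's criterion (Lehmann and Romano, 2005, Theorem 15.2.3), the permutation distribution converges in probability to that law. If $\xi\ne0$, the critical value therefore converges in probability to $\mu+c_\alpha$, which gives the power. ∎

### S6 Proof of Theorem 2

Put $Q_{ij}=(D_{ij}-2s^2)/s$, so that

$$\frac{D_{ij}^2}{4s^3}=s+(1-2q)(a_i+a_j)+g_{ij}+\frac{Q_{ij}^2}{4s}.$$

The first two terms do not affect the test.

We first show that the statistic built from $Q_{ij}^2$ is $O_P(1)$, using its Hoeffding decomposition. The degenerate part has bounded variance because $EQ_{ij}^4=O(1)$. The mean is bounded because $EQ_{ij}^2=1+(1-2q)^2+O(1/n)$, by the proof of Lemma 1.

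For the linear part, let $x_j=EW_j-q\mathbf 1$. Given $W_i$, the variable $Q_{ij}$ has variance $1-\|x_j\|^2/s^2$ and mean

$$(1-2q)a_i-\frac2s\langle W_i-q\mathbf 1,x_j\rangle.$$

The last term has $L^4$ norm $O((\|d\|^2+\|d\|)/s)=O(n^{-1/2})$. So changing the label of $j$ changes $E[Q_{ij}^2\mid W_i]$ by $O(n^{-1/2})$ in $L^2$. By (7), the linear part has bounded variance. Since $\tau_ns\to\infty$, the term $Q_{ij}^2/(4s)$ contributes $o_P(\tau_n)$.

Now put $\widetilde W_i=W_i-EW_i$, $\chi_{ij}=2\langle\widetilde W_i,\widetilde W_j\rangle/(\tau_ns)$ and $h_n=\beta_n/\tau_n$. Up to terms free of $\sigma$, the statistic built from $g_{ij}/\tau_n$ equals

$$\frac1n\sum_{i\ne j}\sigma_i\sigma_j\chi_{ij}+\frac{2\langle\sigma,\epsilon\rangle}{n\tau_ns}\Big\langle\Delta,\sum_i\sigma_i\widetilde W_i\Big\rangle+h_n\frac{\langle\sigma,\epsilon\rangle^2}{n^2}.$$

The middle term has variance $O(h_n/\sqrt p)$. The kernel $\chi$ has bounded fourth moment and operator norm $O(p^{-1/2})$.

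Pass to a subsequence on which $h_n\to h\in[0,\infty]$. If $h<\infty$, then $\|d\|^2=O(\tau_ns/n)$, so $E\chi_{ij}^2\to1$. Lemma 4 and Hoeffding's criterion give the limits $N(h,2)$ for the observed statistic and $N(0,2)$ for its permutation distribution. If $h=\infty$, divide by $h_n$; the two limits are then the constants $1$ and $0$. In both cases the power is as stated. ∎
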